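# How finely can an operator be split? Feedback vertex sets and three-valued models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting theorem of Vennekens, Gilis and Denecker divides a logic program into levels, but never divides a strongly connected component of its dependency graph. We ask how small the levels can become if the program is first rewritten, with any number of auxiliary atoms, so that its three-valued models are preserved one-to-one for every three-valued input. Let $G$ be a finite strongly connected graph with feedback vertex number $\tau\ge1$. For supported models, the worst-case answer over programs with graph $G$ is exactly $\tau$ atoms per level. For partial stable models and loopless $G$, it lies between $\tau/2$ and $2\tau$, and equals $2\tau$ if $G$ has $\tau$ disjoint cycles. The bounds $\tau$ and $\tau/2$ follow from an algebraic theorem on the order dimension of the levels of a stratifiable operator, which we prove with the Borsuk–Ulam theorem. They therefore persist for auxiliary atoms with real truth values. We also obtain an exact bound for partial expansions of permaconsistent auto-epistemic theories.

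## 1. Introduction

Anyone who writes a textbook tries to arrange it so that each chapter needs only earlier ones. Some concepts resist this, because they are explained in terms of each other. An author then looks for a different presentation, perhaps with an auxiliary notion that breaks the circle. The length of the chapters thus depends partly on the subject and partly on the way it happens to be described.

The same issue arises for non-monotonic theories. Vennekens, Gilis and Denecker [2006], extending Lifschitz and Turner [1994], showed that the fixpoints of a *stratifiable* operator can be built one level at a time. A main gain of their algebraic approach is that it also covers three-valued semantics. Its value, for a reader as well as for a solver, depends on the size of the largest level. For a logic program, this is at least the size of the largest strongly connected component of the dependency graph.

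For two-valued stable models, auxiliary atoms remove this obstacle [Baumann et al. 2012; Ji et al. 2015]. One guesses the values that cross a cut in the wrong direction, and later discards the incorrect guesses. Three-valued semantics offers no such device, since every model of the lower levels extends to a model of the whole program. This does not exclude a cleverer translation. In this paper, we bound all translations at once.

Let $G$ be a finite strongly connected graph with at least one edge. Let $\tau$ be the least number of vertices that meet all its cycles, and $\nu$ the largest number of vertex-disjoint cycles. A *reformulation* of a program may add atoms, but must preserve its three-valued models one-to-one for each three-valued input. We construct a program $U_G$ with input atoms and dependency graph $G$, and prove the following.

- Under the supported semantics, every program with graph $G$ has a reformulation with at most $\tau$ atoms per level. Every reformulation of $U_G$ has a level with at least $\tau$ atoms.
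- Under the partial stable semantics, $2\tau$ atoms per level suffice. If $G$ has no loops, then $U_G$ needs at least $\max(\tau/2,\,2\nu)$.

The second result leaves a gap of a factor of at most four. The lower bounds are unconditional and place no limit on the size of the reformulation. The program $U_G$ has linear size when the in-degrees of $G$ are bounded.

The underlying theorem is independent of the target logic. It applies to every stratifiable operator whose consistent fixpoints represent the models of $U_G$ faithfully (Definition 3.1), and it bounds the *order dimension* of a level. A level of dimension one can be infinite, so counting models cannot give such a bound. Our proof has two steps:

- First, we show that the choices offered by the cycles of $G$ are all made in a single level of the representing operator.
- Second, we turn the coordinates of this level into an odd continuous map, to which the Borsuk–Ulam theorem applies.

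Section 2 fixes notation. Section 3 contains the algebraic theorem. Section 4 applies it to logic programming, auto-epistemic logic and default logic, proves the upper bounds, and discusses related work.

## 2. Preliminaries

### 2.1 Lattices and graphs

For a complete lattice $L$, let $L^c$ be the set of *consistent* pairs $(x,y)$, i.e. those with $x\le y$. The *precision order* is given by $(x,y)\sqsubseteq(x',y')$ iff $x\le x'$ and $y'\le y$. It is chain-complete and has a least element $\bot$. Two pairs are *compatible*, written $(x,y)\sim(x',y')$, if they have an upper bound in $L^c$. This holds iff $x\le y'$ and $x'\le y$, and they then have a least upper bound. For a product $L=\bigotimes_{i\in I}L_i$, all these notions work level by level.

We identify $(2^\Sigma)^c$ with the set of *interpretations* $\Sigma\to\{\mathbf t,\mathbf f,\mathbf u\}$, where $\mathbf u\sqsubseteq\mathbf t$ and $\mathbf u\sqsubseteq\mathbf f$. An interpretation is *total* if it avoids $\mathbf u$. Negation swaps $\mathbf t$ and $\mathbf f$. The *truth order* is $\mathbf f<\mathbf u<\mathbf t$.

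The *dimension* of $L$ is the least cardinal $d\ge1$ such that $L$ has an order embedding into a product of $d$ chains. Both $\{0,1\}^r$ and $[0,1]^r$ have dimension at most $r$.

Graphs are finite and directed, and so are their cycles. Loops are allowed unless we say otherwise. We write $N(v)$ for the set of predecessors of $v$. A *feedback vertex set* is a set of vertices that meets every cycle, and $\tau(G)$ is the least size of such a set. We write $\nu(G)$ for the largest number of vertex-disjoint cycles. A cycle is *chordless* if it is an induced subgraph. A vertex set that contains a cycle contains a chordless one, namely a shortest one. When we call a graph or subgraph *strongly connected*, we require it to have an edge.

### 2.2 Stratifiable operators

All our operators are $\sqsubseteq$-monotone maps $B:L^c\to L^c$. We write $fp(B)$ for the poset of fixpoints of $B$, and call $z$ a *postfixpoint* if $z\sqsubseteq B(z)$. We use two standard facts.

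- **(A)** Above each postfixpoint $z$ there is a least fixpoint $z^*$. If $z\sqsubseteq y$ and $B(y)\sqsubseteq y$, then $z^*\sqsubseteq y$.
- **(B)** Two compatible postfixpoints lie below a common fixpoint.

The first follows by transfinite iteration from $z$. The second follows by applying the first to the least upper bound, which is again a postfixpoint.

Let $L=\bigotimes_{i\in I}L_i$ be a product of complete lattices, with $\preceq$ a well-founded order on $I$. The $L_i$ are the *levels*. As in Vennekens et al. [2006], $B$ is *stratifiable* if $B(z)(i)$ depends only on the values $z(j)$ with $j\preceq i$. A stratifiable symmetric approximation in their sense restricts to such an operator on $L^c$. By their Proposition 3.10, so does its partial stable operator.

### 2.3 Programs with inputs

A *program* is a finite set of rules $v\leftarrow l_1,\dots,l_n$, where the $l_j$ are literals. Its atoms are divided into *defined atoms* $V$ and *input atoms*, and only defined atoms occur in heads. Its *dependency graph* has vertex set $V$, with an edge $w\to v$ if $w$ occurs in the body of a rule for $v$. An *input* is an interpretation $p$ of the input atoms. It stands for whatever the lower levels of a larger program supply.

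For interpretations $x,y$ of $V$, let $\mathcal T_p(y;x)(v)$ be the maximum, over the rules for $v$, of the minimum truth value in the body. Here positive defined atoms are read from $y$, negated defined atoms from $x$, and input literals from $p$. This gives two operators:

- $\mathcal T_p(x)=\mathcal T_p(x;x)$. Its fixpoints are the three-valued *supported models* [Fitting 1985].
- $\mathcal S_p(x)$ is the least fixpoint of $y\mapsto\mathcal T_p(y;x)$ in the truth order. It is reached in $2|V|$ iterations from the all-false interpretation. The fixpoints of $\mathcal S_p$ are the partial *stable models* [Przymusinski 1990].

Both operators are $\sqsubseteq$-monotone in $p$ and in $x$. Each input therefore has a least model, which is the Kripke–Kleene model or the well-founded model, respectively. Stable models are supported. If $x$ is supported, then $\mathcal S_p(x)\le x$ in the truth order.

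Once a semantics is fixed, $Mod(P)$ denotes the set of pairs $(p,x)$ such that $x$ is a model of $P$ for input $p$, ordered by precision. It is the fixpoint poset of *the operator of $P$*, which maps $(p,x)$ to $(p,\mathcal T_p(x))$ or to $(p,\mathcal S_p(x))$.

This operator is stratifiable. Each input atom forms a level of its own, and above these come the strongly connected components of the dependency graph, ordered by reachability. The *width* of $P$ is the size of the largest component.

## 3. Limits on the stratification of operators

### 3.1 Representations

We first say when an operator, possibly from another logic, can stand in for a program.

**Definition 3.1.** A *representation* of $P$ consists of a stratifiable operator $B$ and a monotone surjection $k:fp(B)\to Mod(P)$. It is *faithful* if at least one of the following holds.

1. The map $k$ is an order isomorphism.
2. The operator has the form $B(p,z)=(p,B_p(z))$, where $p$ ranges over the inputs of $P$ and each input atom is a level of its own. Moreover, $k$ preserves $p$, and for each $p$ the least model with input $p$ has only one preimage.

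The first case makes no reference to the vocabulary of $B$. The second covers translations with auxiliary atoms. It does not ask that these atoms depend monotonically on the original ones, and it even allows duplicates of models that are not least.

The *input of* a fixpoint $y$ of $B$ is the input of $k(y)$. We need faithfulness only through the next lemma.

**Lemma 3.2.** *A faithful representation has the following properties.*

1. *The least model with input $p$ has a unique preimage $w_p$. It lies below every fixpoint whose input is $\sqsupseteq p$.*
2. *If $p\sqsubseteq q$, then every fixpoint with input $p$ lies below a fixpoint with input $q$.*

*Proof.* Consider the second case of the definition, and let $p\sqsubseteq q$. If $B_q(z)=z$, then $B_p(z)\sqsubseteq z$, so $lfp(B_p)\sqsubseteq z$ by (A). Hence $w_p=(p,lfp(B_p))$ lies below all fixpoints with input $\sqsupseteq p$. Since $k$ is monotone and onto, $k(w_p)$ is the least model with input $p$. If $B_p(z)=z$, then $z\sqsubseteq B_q(z)$, and (A) gives a fixpoint of $B_q$ above $z$.

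This argument applies in particular to the operator of $P$, with $k$ the identity. An order isomorphism transfers both properties, which settles the first case. ∎

### 3.2 Steps between fixpoints

The following notion locates a choice in a particular level. Let $B$ be any stratifiable operator.

Suppose that $w\sqsubseteq m$ are fixpoints which agree on all $j\prec i$. Let $s$ be obtained from $w$ by replacing $w(i)$ with $m(i)$. Then $B(s)\sqsupseteq w$ by monotonicity, and $B(s)(i)=m(i)$ by stratifiability. So $s$ is a postfixpoint.

**Definition 3.3.** In this situation, $(w,m,i)$ is a *step*, with *seed* $s$, if $w(i)\ne m(i)$ and $m=s^*$.

**Lemma 3.4.** *If $w\sqsubseteq y$ are distinct fixpoints, then there is a step $(w,m,i)$ with $m\sqsubseteq y$.*

*Proof.* Let $i$ be minimal with $w(i)\ne y(i)$. Let $s$ be $w$ with $w(i)$ replaced by $y(i)$, and put $m=s^*$. As $s\sqsubseteq m\sqsubseteq y$, the fixpoint $m$ agrees with $s$ on all $j\preceq i$. ∎

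Two steps can exclude each other directly only within one level.

**Lemma 3.5.** *Let $(w,m,i)$ and $(w',m',i')$ be steps with $m\sim w'$, $w\sim m'$ and $m\not\sim m'$. Then $i=i'$ and $m(i)\not\sim m'(i)$.*

*Proof.* Let $s,s'$ be the seeds. For $j\ne i'$ we have $s(j)\sqsubseteq m(j)$ and $s'(j)=w'(j)$, so $s(j)\sim s'(j)$. The same holds for $j\ne i$. If the conclusion fails, we therefore have $s\sim s'$. By (B), some fixpoint lies above both seeds. It then lies above $m$ and $m'$, a contradiction. ∎

### 3.3 A universal program

From now on, $G$ is a strongly connected graph with vertex set $V$. We let the input supply a truth table for each vertex.

**Definition 3.6.** The program $U_G$ has an input atom $a_{v,\eta}$ for each $v\in V$ and each total interpretation $\eta$ of $N(v)$. For each $v$ and each interpretation $\rho$ of $N(v)$, it has one rule with head $v$, called the *$\rho$-rule*. Its body consists of the literals true in $\rho$ and all atoms $a_{v,\eta}$ with $\eta\sqsupseteq\rho$.

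The dependency graph of $U_G$ is $G$. For instance, a vertex $v$ whose only predecessor is $w$ has the rules
$$v\leftarrow w,\,a_{v,\mathbf t}.\qquad v\leftarrow\neg w,\,a_{v,\mathbf f}.\qquad v\leftarrow a_{v,\mathbf t},\,a_{v,\mathbf f}.$$
The bodies are the prime implicants of a multiplexer, as in the hazard-free circuits of Huffman [1957].

**Lemma 3.7.** *For $b\in\{\mathbf t,\mathbf f\}$, we have $\mathcal T_p(x)(v)=b$ iff $p(a_{v,\eta})=b$ for all $\eta\sqsupseteq x|_{N(v)}$.*

*Proof.* The $\rho$-rule has a true body iff $\rho\sqsubseteq x|_{N(v)}$ and all $a_{v,\eta}$ with $\eta\sqsupseteq\rho$ are true. If this holds for some $\rho$, it holds for $\rho=x|_{N(v)}$. This proves the case $b=\mathbf t$.

Suppose that all bodies are false, and let $\eta\sqsupseteq x|_{N(v)}$. The only literal of the $\eta$-rule that can be false is $a_{v,\eta}$. Conversely, suppose that all these atoms are false. Each $\rho$ either contradicts $x$ or has a total extension in common with $x|_{N(v)}$. In both cases, the $\rho$-rule has a false body. ∎

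We use two kinds of input. For a total interpretation $\omega$ of $V$, the *constant input* $c_\omega$ gives each $a_{v,\eta}$ the value $\omega(v)$. Then $\mathcal T_{c_\omega}$ is constant, so $\omega$ is the only model for this input under either semantics. The second kind offers exactly one choice.

**Definition 3.8.** A *pattern* is a pair $\theta=(H,\sigma)$, where $H$ is a strongly connected subgraph of $G$, and $\sigma$ is an interpretation of $V$ that is defined exactly on the vertices of $H$. Its input $p_\theta$ gives $a_{v,\eta}$ the value $\sigma(v)$ if $v$ is in $H$ and $\eta$ agrees with $\sigma$ on the $H$-predecessors of $v$. All other input atoms get $\mathbf u$.

Under the supported semantics, every pattern is *admissible*. Under the stable semantics, a pattern is *admissible* if its true vertices form a non-empty set that contains no cycle of $H$.

**Lemma 3.9.** *If $\theta=(H,\sigma)$ is admissible, then the models of $U_G$ for input $p_\theta$ are exactly $\bot$ and $\sigma$.*

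*Proof.* By Lemma 3.7, $\mathcal T_{p_\theta}(x)(v)$ equals $\sigma(v)$ if $v$ is in $H$ and $x$ agrees with $\sigma$ on the $H$-predecessors of $v$. Otherwise it equals $\mathbf u$. Thus $\bot$ and $\sigma$ are supported. Any supported model is $\sqsubseteq\sigma$, and its set of defined vertices is closed under $H$-predecessors. As $H$ is strongly connected, there are no others.

It remains to check that both are stable when $\theta$ is admissible for the stable semantics.

Let $y=\mathcal S_{p_\theta}(\sigma)$, so that $y\le\sigma$. For $v$ outside $H$, the $\bot$-rule gives $y(v)\ge\mathbf u$. List the true vertices of $\sigma$ in an order that respects the edges of $H$ between them. For such a vertex $v$, let $\rho$ be $\sigma$ on the $H$-predecessors of $v$ and $\mathbf u$ elsewhere. By induction along the list, the $\rho$-rule gives $y(v)=\mathbf t$. Hence $y=\sigma$.

Now let $y=\mathcal S_{p_\theta}(\bot)$. We must show that $y(v)\ge\mathbf u$ for all $v$. If $\sigma(v)\ne\mathbf f$, the $\bot$-rule shows this. If $\sigma(v)=\mathbf f$, we use induction on the distance in $H$ from the true vertices to $v$. Let $w$ be an $H$-predecessor of $v$ at a smaller distance, and let $\rho$ define only $w$, with value $\neg\sigma(w)$. All input atoms of the $\rho$-rule are $\mathbf u$. Its remaining literal is either $\neg w$, which is read from $\bot$, or $w$, which is not false in $y$ by induction. So $y(v)\ge\mathbf u$. ∎

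### 3.4 The cycles are decided in one level

Fix a semantics and a faithful representation $(B,k)$ of $U_G$. In the stable case, assume that $G$ has no loops.

Let $\theta=(H,\sigma)$ be admissible, and write $w_\theta$ for $w_{p_\theta}$. A preimage of $(p_\theta,\sigma)$ lies strictly above $w_\theta$. Below this preimage, Lemma 3.4 gives a step $(w_\theta,m_\theta,i_\theta)$, which we fix. Since $m_\theta\ne w_\theta$, Lemmas 3.2 and 3.9 give $k(m_\theta)=(p_\theta,\sigma)$.

**Lemma 3.10.** *Let $\theta=(H,\sigma)$ and $\theta'=(H',\sigma')$ be admissible.*

1. *If $\omega$ is total and $\sigma\sqsubseteq\omega$, then $m_\theta\sqsubseteq w_{c_\omega}$. In particular, $\sigma\sim\sigma'$ implies $m_\theta\sim m_{\theta'}$.*
2. *If $H\subseteq H'$ and $\neg\sigma\sqsubseteq\sigma'$, then $i_\theta=i_{\theta'}$ and $m_\theta(i_\theta)\not\sim m_{\theta'}(i_\theta)$.*

*Proof.* (1) We have $p_\theta\sqsubseteq c_\omega$, so $m_\theta$ lies below a fixpoint with input $c_\omega$. This input has only one model, so that fixpoint is $w_{c_\omega}$.

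(2) No atom $a_{v,\eta}$ is defined in both $p_\theta$ and $p_{\theta'}$. Indeed, $\eta$ would have to agree with both $\sigma$ and $\neg\sigma$ on an $H$-predecessor of $v$. The two inputs therefore have an upper bound $q$. By Lemma 3.2, some fixpoint with input $q$ lies above $m_\theta$, and it also lies above $w_{\theta'}$. Hence $m_\theta\sim w_{\theta'}$, and likewise $w_\theta\sim m_{\theta'}$.

If $m_\theta\sim m_{\theta'}$, then (B) gives a fixpoint above both. Its image under $k$ would extend both $\sigma$ and $\sigma'$, which is impossible. So Lemma 3.5 applies. ∎

A *cycle pattern* is a pattern $\gamma=(C,\sigma)$ in which $C$ is a cycle. We write $\neg\gamma=(C,\neg\sigma)$, and call $\gamma$ *mixed* if it uses both $\mathbf t$ and $\mathbf f$. Under the stable semantics, the admissible cycle patterns are the mixed ones. Under either semantics, they are closed under negation.

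A pattern $(H,\sigma')$ *contains* $(C,\sigma)$ if $C\subseteq H$ and $\sigma\sqsubseteq\sigma'$. Two applications of Lemma 3.10(2) give:

> $(*)$ If an admissible pattern $\theta$ contains an admissible cycle pattern $\gamma$, then $i_\gamma=i_{\neg\gamma}=i_\theta$.

**Proposition 3.11.** *If $\tau(G)\ge2$, then $i_\gamma$ is the same for all admissible patterns $\gamma$ on chordless cycles.*

*Proof.* Since $\tau(G)\ge 2$, each vertex is avoided by some cycle.

Consider the supported semantics. If total interpretations $\omega,\omega'$ differ only at $v$, then $(G,\omega)$ and $(G,\omega')$ contain a common pattern on a cycle avoiding $v$. By $(*)$, all patterns $(G,\omega)$ therefore have the same level. Each cycle pattern is contained in one of them.

For the stable semantics, we proceed in three stages.

(a) *If $C$ and $D$ are disjoint cycles, then there is a mixed pattern $\delta$ on $D$ such that $i_\gamma=i_\delta$ for every mixed $\gamma$ on $C$.*

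Let $H$ be the union of $C$, $D$, a shortest path from $C$ to $D$, and a shortest path from $D$ to $C$. Choose a vertex $r$ of $D$ other than the endpoint of the first path, and let $\delta$ make only $r$ true. Extend $\gamma$ and $\delta$ to $H$ by making all other vertices false. The only $H$-predecessor of $r$ lies on $D$ and is false. The only edges of $H$ between vertices of $C$ are those of $C$, and $\gamma$ is mixed. So the extension is admissible, and $(*)$ applies.

(b) *All mixed patterns on a chordless cycle $C$ have the same level.*

If $C$ has two vertices, its two mixed patterns are negations of each other. Otherwise, any two mixed patterns are connected through mixed patterns by changes at single vertices. So let $\gamma,\gamma'$ be mixed and differ only at $v$, and let $D$ be a cycle avoiding $v$. If $D$ is disjoint from $C$, we use (a).

Otherwise, $D$ meets $C$. It also has a vertex outside $C$, because $C$ is chordless. After negating both patterns if necessary, we may assume that some vertex of $C\cap D$ is true. Extend $\gamma$ and $\gamma'$ to $G$ by making all other vertices false. Both extensions are admissible, since their true vertices form non-empty proper subsets of the chordless cycle $C$. They contain the same mixed pattern on $D$, so $(*)$ gives $i_\gamma=i_{\gamma'}$.

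(c) *Any two chordless cycles have the same level.*

If they are disjoint, this follows from (a) and (b). If they share a vertex $r$, consider the pattern on $G$ in which only $r$ is true. It is admissible and contains a mixed pattern on each of the two cycles. ∎

### 3.5 The dimension of this level

Two cycle patterns are called compatible if their interpretations are. A *$d$-labelling* of a set of cycle patterns, closed under negation, is a map $\lambda$ into $\{\pm1,\dots,\pm d\}$ such that $\lambda(\neg\gamma)=-\lambda(\gamma)$ and compatible patterns never get opposite labels.

**Lemma 3.12.** *Let $i$ be the level given by Proposition 3.11, and let $(e_1,\dots,e_d)$ embed $L_i$ into a product of chains. Write $m_\gamma(i)=(x_\gamma,y_\gamma)$. Then the admissible patterns on chordless cycles have a $d$-labelling in which $\lambda(\gamma)=+j$ implies $e_j(x_\gamma)>e_j(y_{\neg\gamma})$.*

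*Proof.* By Lemma 3.10(2), $x_\gamma\not\le y_{\neg\gamma}$ or $x_{\neg\gamma}\not\le y_\gamma$. So for some $j$,
$$e_j(x_\gamma)>e_j(y_{\neg\gamma})\qquad\text{or}\qquad e_j(x_{\neg\gamma})>e_j(y_\gamma).$$
Both pairs are consistent, so these cannot both hold for the same $j$. Take the least such $j$, and let $\lambda(\gamma)$ be $+j$ in the first case and $-j$ in the second. Then $\lambda(\neg\gamma)=-\lambda(\gamma)$.

Suppose that $\gamma$ and $\delta$ are compatible and have labels $+j$ and $-j$. Their negations are also compatible. Lemma 3.10(1) gives $x_\gamma\le y_\delta$ and $x_{\neg\delta}\le y_{\neg\gamma}$. Hence
$$e_j(x_\gamma)>e_j(y_{\neg\gamma})\ge e_j(x_{\neg\delta})>e_j(y_\delta)\ge e_j(x_\gamma),$$
a contradiction. ∎

A map $\varphi$ is *odd* if $\varphi(-\xi)=-\varphi(\xi)$. The Borsuk–Ulam theorem says that an odd continuous map from the unit sphere of $\mathbb R^n$ to $\mathbb R^m$ has a zero if $m<n$. We use it in the manner familiar from lower bounds for Kneser graphs [Dol'nikov 1988; Matoušek 2003]. Call a vector $\xi\in\mathbb R^V$ *cyclic* if its support contains a cycle of $G$.

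**Lemma 3.13.** *If an odd continuous map $\varphi:\mathbb R^V\to\mathbb R^d$ is non-zero on all cyclic vectors, then $d\ge\tau(G)$.*

*Proof.* Let $V=\{1,\dots,n\}$ and $\alpha=n-\tau(G)$. A vector that is not cyclic has at most $\alpha$ non-zero entries. Define $\psi:\mathbb R^V\to\mathbb R^\alpha$ by $\psi(\xi)_l=\sum_v v^l\xi_v$ for $0\le l<\alpha$. Any $\alpha$ columns of this Vandermonde matrix are independent. So $\psi$ is non-zero on all non-zero vectors that are not cyclic. The odd map $(\varphi,\psi)$ thus has no zero on the sphere, and $d+\alpha\ge n$. ∎

**Lemma 3.14.** *If the set of all patterns on chordless cycles has a $d$-labelling $\lambda$, then $d\ge\tau(G)$.*

*Proof.* Read $\mathbf t$ as $1$ and $\mathbf f$ as $-1$. Let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis of $\mathbb R^d$, and put $\mathbf b_{-j}=-\mathbf b_j$. Summing over all patterns on chordless cycles, define
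$$\varphi(\xi)=\sum_{\gamma=(C,\sigma)}\Big(\prod_{v\in C}\max\{0,\sigma(v)\xi_v\}\Big)\,\mathbf b_{\lambda(\gamma)}.$$
This map is continuous and odd. A pattern has a positive coefficient iff it agrees with the signs of $\xi$ on its cycle. Such patterns are pairwise compatible, so no terms cancel. If $\xi$ is cyclic, there is at least one such pattern. Now apply Lemma 3.13. ∎

We can now prove the main theorem.

**Theorem 3.15.** *Let $G$ be a strongly connected graph, and consider a faithful representation of $U_G$.*

1. *Under the supported semantics, some level has dimension at least $\tau(G)$.*
2. *Under the stable semantics, if $G$ has no loops, some level has dimension at least $\tau(G)/2$.*

*Proof.* Both claims are trivial if $\tau(G)=1$. Otherwise, let $d$ be the dimension of the level given by Proposition 3.11. We may assume that $d$ is finite. Lemma 3.12 gives a $d$-labelling $\lambda$, and (1) follows from Lemma 3.14.

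In case (2), $\lambda$ is defined only on the mixed patterns. Choose a mixed pattern $\gamma_C$ on each chordless cycle $C$, and put $\chi(C)=|\lambda(\gamma_C)|$. If $C$ and $D$ are disjoint, then $\gamma_C$ is compatible with both $\gamma_D$ and $\neg\gamma_D$, so $\chi(C)\ne\chi(D)$.

Give the all-true pattern on $C$ the label $d+\chi(C)$, and the all-false pattern the opposite label. An all-true and an all-false pattern are compatible only if their cycles are disjoint. We therefore have a $2d$-labelling of all patterns on chordless cycles, and Lemma 3.14 gives $2d\ge\tau(G)$. ∎

The factor $1/2$ disappears on a large class of graphs. Let $G$ arise from a strongly connected $G_0$ by replacing each vertex $v$ with an edge $v_{in}\to v_{out}$, and each edge $w\to v$ with $w_{out}\to v_{in}$. Then $\tau(G)=\tau(G_0)$. A pattern $(C,\sigma)$ on a chordless cycle of $G_0$ gives a mixed pattern on a chordless cycle of $G$, with $\sigma(v)$ at $v_{in}$ and $\neg\sigma(v)$ at $v_{out}$. This respects negation and compatibility. Lemma 3.14, applied to $G_0$, then gives $d\ge\tau(G)$ under the stable semantics too.

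### 3.6 Representations that are not faithful

Some condition beyond monotonicity and surjectivity is necessary. Given any program, let $B$ be the identity on the input atoms and on one new atom $s_M$ for each $M\in Mod(P)$. Suppose that $s$ makes $s_{(p_0,x_0)}$ true and all other new atoms false, and that $p\sqsupseteq p_0$. Then let $k(p,s)$ be the least model with input $p$ that extends $x_0$. In all other cases, let it be the least model with input $p$. By (A), this is a monotone surjection, and every level is a single atom.

This construction makes many copies of the least model. The next example shows that, with Boolean atoms, many copies can be unavoidable. It needs no inputs. For $n\ge2$, let $Z_n$ have the rules
$$v_j\leftarrow v_j,\,v_{j-1}.\qquad v_j\leftarrow v_j,\,\neg v_{j-1}.\qquad v_j\leftarrow v_{j-1},\,\neg v_{j-1}.$$
with indices modulo $n$. If $v_{j-1}$ is undefined, then so is $v_j$, and otherwise $v_j$ is unconstrained. The supported models are thus $\bot$ and the $2^n$ total interpretations.

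**Proposition 3.16.** *Suppose that a representation of the supported models of $Z_n$ has finitely many levels, each a powerset of at most $r$ atoms. Then $\bot$ has at least $2^{n-r}$ preimages.*

*Proof.* The least fixpoint is mapped to $\bot$. For each total $\omega$, choose a minimal preimage $m_\omega$, and a fixpoint $w_\omega$ that is maximal strictly below it. Then $k(w_\omega)=\bot$, and by Lemma 3.4 there is a step from $w_\omega$ to $m_\omega$. By (B), the $m_\omega$ are pairwise incompatible. By Lemma 3.5, those that start from the same $w_\omega$ have pairwise incompatible values in a single level. There are at most $2^r$ such values. ∎

## 4. Applications

We now turn Theorem 3.15 into statements about particular logics, and show how closely it can be matched.

### 4.1 Logic programming

#### 4.1.1 Reformulations

The following is a three-valued version of the modular equivalence of Oikarinen and Janhunen [2006].

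**Definition 4.1.** A program $R$ is a *reformulation* of $P$ if it has the same input atoms, its defined atoms include those of $P$, and for every input, restriction is a bijection from the models of $R$ to those of $P$.

The operator of $R$, with restriction as $k$, is then a faithful representation of $P$.

#### 4.1.2 Stratification

The upper bounds use the familiar elimination of the atoms outside a feedback vertex set [Naldi et al. 2011; Gadouleau et al. 2016]. We make no claim about the size of the resulting programs.

**Proposition 4.2.** *Let $r\ge1$, and suppose that each strongly connected component of the dependency graph of $P$ has a feedback vertex set of size at most $r$. Then $P$ has a reformulation of width at most $r$ under the supported semantics, and one of width at most $2r$ under the stable semantics.*

*Proof.* Let $F$ be the union of these feedback vertex sets. The De Morgan, distributive and double negation laws hold in three-valued logic. We may therefore use arbitrary formulas as bodies and convert them to rules afterwards. Let $\beta_v$ be the disjunction of the bodies for $v$.

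For the supported semantics, consider a component $K$ and $v\in F\cap K$. In $\beta_v$, repeatedly replace atoms $w\in K\setminus F$ by $\beta_w$. This terminates because $K\setminus F$ is acyclic. Keep the rules of the atoms outside $F$. The supported models do not change. Each component $K$ now splits into $F\cap K$, followed by its other atoms one at a time.

For the stable semantics, unroll the iteration that defines $\mathcal S_p$. This expresses $\mathcal S_p(x)(v)$ by a formula in the input atoms and the atoms from which $v$ is reachable. For each $v\in F$, use this formula in place of $\beta_v$, and call the result $P'$. Its components lie within those of $P$, and $F$ is still a feedback vertex set.

Each stable model of $P$ is a supported model of $P'$. Conversely, let $x$ be a supported model of $P'$, and let $y=\mathcal S_p(x)$, computed in $P$. Then $y$ agrees with $x$ on $F$. For the other atoms, induction in topological order gives
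$$y(v)=\mathcal T_p(y;x)(v)=\mathcal T_p(x;x)(v)=x(v).$$
So $x$ is a stable model of $P$.

Apply the first construction to $P'$. Then add a rule $\bar v\leftarrow\neg v$ for each defined atom $v$, and replace each positive occurrence of $v$ in a body by $\neg\bar v$. The width at most doubles. No defined atom now occurs positively in a body, so stable and supported models coincide. ∎

**Theorem 4.3.** *Let $G$ be a strongly connected graph, with $\tau=\tau(G)$ and $\nu=\nu(G)$. Let $r$ be the least number such that every program with dependency graph $G$ has a reformulation of width at most $r$.*

1. *Under the supported semantics, $r=\tau$.*
2. *Under the stable semantics, if $G$ has no loops, then $\max(\tau/2,\,2\nu)\le r\le2\tau$.*

*The lower bounds hold for the program $U_G$.*

*Proof.* By Theorem 3.15 and Proposition 4.2, only the bound $2\nu$ remains. Let $R$ be a reformulation of $U_G$ under the stable semantics. Let $\gamma$ be a mixed pattern on a chordless cycle, and put $m=m_\gamma$, $m'=m_{\neg\gamma}$ and $i=i_\gamma$. Since $m$ and $w_\gamma$ have the same input, level $i$ consists of defined atoms. On lower levels, $m$ agrees with $w_\gamma$, which is compatible with $m'$ by the proof of Lemma 3.10(2).

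Suppose that no atom of level $i$ is false in $m$ and true in $m'$. We show that no atom of this level is true in $m$ and false in $m'$ either, by induction along the iteration that derives the true atoms of the stable model $m$. Consider a rule that derives such an atom. Its literals from lower levels are not false in $m'$, by compatibility. Its negative literals from level $i$ are not false in $m'$, by assumption. Its positive literals from level $i$ are not false in $m'$, by induction. Since $m'$ is supported, the head is not false in $m'$.

This contradicts $m(i)\not\sim m'(i)$. By symmetry, level $i$ therefore contains two atoms on which $m$ and $m'$ take opposite values, one in each direction. If $\delta$ is a mixed pattern on a disjoint cycle, then $m_\delta$ is compatible with both $m$ and $m'$, so it leaves both atoms undefined. Hence $\nu$ disjoint chordless cycles give $2\nu$ distinct atoms. If $\nu\ge2$, they all lie in one level by Proposition 3.11. ∎

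Under the stable semantics, the optimum is thus exactly $2\tau$ whenever $\nu=\tau$. It is not a function of $\tau$ alone. For the complete loopless graph on an even number $n$ of vertices, it is $2\nu=n=\tau+1$.

Three further consequences follow. First, the bounds $\tau$ and $\tau/2$ also hold for faithful representations by fuzzy programs with interval-valued approximations, as in Kettmann et al. [2025]. A level of $r$ such atoms is $[0,1]^r$.

Second, the inputs can be generated inside the program. Add $a\leftarrow a$ for each input atom under the supported semantics, or $a\leftarrow\neg\bar a$ and $\bar a\leftarrow\neg a$ under the stable semantics. The result is an ordinary program whose poset of models is isomorphic to $Mod(U_G)$. Theorem 3.15 applies to every stratifiable operator with an isomorphic fixpoint poset.

Third, computing the least width of a reformulation under the supported semantics is NP-hard. Indeed, computing $\tau$ is NP-hard for graphs of in-degree at most two [Garey and Johnson 1979, GT7], $\tau$ is additive over strongly connected components, and $U_G$ has linear size for such graphs.

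#### 4.1.3 Related work

The algebraic splitting theory of Vennekens et al. [2006] was extended by Bogaerts and Cruz-Filipe [2021], and complemented by the conditional independence of Heyninck [2024]. These works give conditions under which a given operator decomposes. Carayol and Ésik [2015] showed that the pairing identity, which would allow elimination across an arbitrary cut, fails for the well-founded fixpoint. This excludes one method of decomposition. Theorem 3.15 covers every faithful change of operator and lattice, although it concerns the set of all models and not the well-founded model alone.

Baumann et al. [2012] and Ji et al. [2015] use new arguments or atoms to split along arbitrary sets under two-valued stable semantics. See Buraglio et al. [2026] for recent work on splitting in argumentation. Theorem 4.3 shows that no such method can make the levels of all programs small while preserving their partial stable models.

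The closest lower bound that we know is Proposition 3 of Gadouleau et al. [2016]. It gives, for each graph, a network that cannot be reduced below $\tau$ variables by successive elimination. That bound is specific to elimination: for a strongly connected graph, the fixpoints of their network are the constant vectors, which one variable can describe.

Feedback vertex sets also give upper bounds on the number of fixpoints [Riis 2007] and of regular models [Trinh et al. 2025]. The former bound is not attained on every graph, whereas Theorem 4.3(1) is exact on every strongly connected graph. Finally, Lemma 3.5 is akin to the way cells are recovered from conflicting covers in the concrete domains of Kahn and Plotkin [1993].

### 4.2 Auto-epistemic logic and default logic

#### 4.2.1 Syntax and semantics

We consider finite alphabets. Let $\mathcal W_\Sigma$ be the lattice of sets of worlds over $\Sigma$, ordered by $\supseteq$. A theory $T$ has the approximation
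$$\mathcal D_T(Q,Q')=\big(\text{worlds satisfying }T\langle Q',Q\rangle,\ \text{worlds satisfying }T\langle Q,Q'\rangle\big).$$
Here $T\langle Q,Q'\rangle$ evaluates positive occurrences of $K$ in $Q$ and negative occurrences in $Q'$. The fixpoints of $\mathcal D_T$ are the *partial expansions* of $T$, and its stable fixpoints are the *partial extensions* [Denecker et al. 2003]. We consider only those with $Q\supseteq Q'$. Default theories get their semantics by reading $\alpha:\beta_1,\dots,\beta_n/\gamma$ as $K\alpha\wedge\bigwedge_j\neg K\neg\beta_j\to\gamma$.

A theory is *stratifiable* over a partition $(\Sigma_i)_{i\in I}$ if each formula, for some $i$, has its objective atoms in $\Sigma_i$ and all its atoms in levels $\preceq i$. It is *permaconsistent* if it stays satisfiable however its outermost modal subformulas are replaced by truth values.

For a theory with both properties, Vennekens et al. [2006, Section 4.2.2 of the arXiv version] construct a stratifiable symmetric approximation over $\bigotimes_i\mathcal W_{\Sigma_i}$. Its fixpoints and stable fixpoints are order isomorphic to the partial expansions and partial extensions, respectively. They have non-empty sets of worlds in every level.

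#### 4.2.2 Stratification

A level with $r$ atoms now has $2^r$ worlds, so it can be exponentially smaller than in logic programming. We can say exactly how small.

**Theorem 4.4.** *Let $G$ be strongly connected, let $M$ be the poset of supported models of $U_G$, and put $r=\lceil\log_2(\tau(G)+1)\rceil$. Among stratifiable, permaconsistent theories whose poset of partial expansions is isomorphic to $M$, the least possible number of atoms in the largest level is $r$. For partial extensions of such auto-epistemic or default theories, it is $r$ or $r+1$.*

*Proof.* The lower bound is trivial if $\tau(G)=1$. Otherwise, the theory gives a faithful representation of $U_G$. Let $i$ be the level given by Proposition 3.11, and number its worlds $1,\dots,d$, where $d=2^{|\Sigma_i|}$. Let $e_j(Q)$ be $1$ if world $j$ is not in $Q$, and $0$ otherwise. Apply Lemma 3.12 to this embedding, and let $\varphi$ be the map from the proof of Lemma 3.14.

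Suppose that all coordinates of some $\varphi(\xi)$ are positive. Then there are patterns $\gamma_1,\dots,\gamma_d$ with labels $+1,\dots,+d$, whose interpretations lie below one total $\omega$. World $j$ is missing from $x_{\gamma_j}$. By Lemma 3.10(1), the first component of $w_{c_\omega}(i)$ is then empty, which permaconsistency excludes.

As $\varphi$ is odd, it follows that $\varphi(\xi)$ is not a multiple of $(1,\dots,1)$ for any cyclic $\xi$. Project along this vector and apply Lemma 3.13. This gives $d-1\ge\tau(G)$, so $|\Sigma_i|\ge r$.

For the upper bound, let $P$ be a program without inputs, of width less than $2^s$. Give each component $C$ of its dependency graph $s$ new atoms. Choose distinct worlds over these atoms, one for each $v\in C$ and one spare. Let $\chi_v$ and $\chi_C$ be the conjunctions that describe them. The theory $T$ contains $\chi_C\vee\bigvee_{v\in C}\chi_v$ for each $C$. For each rule with head $v$, positive atoms $A$ and negated atoms $A'$, it also contains
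$$K\Big(\bigwedge_{w\in A}\neg\chi_w\Big)\wedge\bigwedge_{w\in A'}\neg K\neg\chi_w\ \to\ \neg\chi_v.$$
This theory is stratifiable and is the translation of a default theory. The spare worlds make it permaconsistent.

For a set $X$ of atoms of $P$, let $Q_X$ consist of the worlds that satisfy all the disjunctions and all $\neg\chi_v$ with $v\in X$. Then $K\neg\chi_v$ holds in $Q_X$ iff $v\in X$, and $X\mapsto Q_X$ is an order embedding. Both components of every value of $\mathcal D_T$ lie in its image. On this image, $\mathcal D_T$ acts as the Fitting operator of $P$. Hence partial expansions correspond to supported models, and partial extensions to stable models.

The constructions in Proposition 4.2 give two programs with model poset $M$, once the inputs are generated internally. One has width at most $\tau(G)$ under the supported semantics. The other, obtained from it by adding the atoms $\bar v$, has width at most $2\tau(G)$ under the stable semantics. We take $s=r$ for the first and $s=r+1$ for the second. ∎

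#### 4.2.3 Related work

Gelfond and Przymusinska [1992], Turner [1996] and Vennekens et al. [2006] identify classes of theories that can be split. The last of these allows modal subformulas that mix atoms from the current level with atoms from lower ones. Our lower bound holds for that class. The construction for partial expansions needs no such mixing, since $K$ distributes over conjunction. For the posets $M$, mixing therefore does not lead to smaller levels.

## 5. Conclusion

Splitting along the dependency graph stops at strongly connected components. Rewriting the program can shrink a component to a feedback vertex set. If the three-valued supported models are to be represented faithfully, then on every strongly connected graph there is a program for which nothing better is possible, whatever atoms or lattices are introduced. For partial stable models on loopless graphs, the same holds up to a factor of four.

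We have not determined the exact width under the stable semantics for every graph. In particular, we do not know whether the factor $1/2$ in Theorem 3.15(2) can always be removed. Our arguments also rely on the fact that consistent pairs can be incompatible, so they do not settle the corresponding question for arbitrary representations of the full lattice of four-valued fixpoints.
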